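# Spurious Local Minima in Discretized Bilevel Optimization: An Exact Count and a Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Tsaknakis, Khanduri and Hong treat bilevel optimization with an $m$-dimensional non-convex lower level by sampling the lower-level set and minimizing a penalty function over weights on the samples. Their theory relates the global solutions of the sampled and continuous problems, but their algorithm is a local method. We ask how many local minimizers the sampled problem has, and where they lie. Let $\gamma$ be the penalty parameter and $h$ the sample spacing. Under nondegeneracy assumptions, we answer this for every limit of $\gamma h$, both for grids and, when $m\ge3$, for random samples. If $\gamma h\to0$, an explicit number of local minimizers, of order $\gamma^m$, gathers at a single stationary point of the bilevel problem, even a saddle point or a maximizer. If $\gamma h$ has a positive limit, as the existing theory allows, a positive fraction of the samples are local minimizers, and their limits need not be stationary. Other samplers do not help: averaged over small linear perturbations of the objective, we obtain the same limiting count for every sequence of coverings. Finally, we give a modified penalty whose local minimizers correspond one-to-one to those of the bilevel problem.

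## 1 Introduction

In a bilevel problem, a leader makes a decision while anticipating the optimal reply of a follower. We consider

$$\min_{x\in\mathcal X,\;y} f(x,y)\quad\text{s.t.}\quad y\in\arg\min_{y'\in\mathcal Y}g(x,y'),\tag{BLO}$$

where $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ are compact and convex, and neither objective need be convex. A standard approach uses the value function of the lower-level (LL) problem to form a penalty:

$$V(x)=\min_{y\in\mathcal Y}g(x,y),\qquad P(x,y)=f(x,y)+\gamma\big(g(x,y)-V(x)\big).$$

Evaluating $V$ is a global optimization problem. For small $m$, Jiang et al. [1] choose samples $y_1,\dots,y_k\in\mathcal Y$ and replace $y$ by a vector $p$ in the unit simplex $\Delta\subset\mathbb R^k$. With $\bar y(p)=\sum_ip_iy_i$, they define

$$\widetilde V_\lambda(x)=\min_{q\in\Delta}\Big\{\sum_iq_ig(x,y_i)+\frac\lambda2\|q\|^2\Big\}\tag{DISC-VF}$$

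and consider

$$\min_{x\in\mathcal X,\;p\in\Delta}F(x,p):=f(x,\bar y(p))+\gamma\Big(\sum_ip_ig(x,y_i)-\widetilde V_\lambda(x)\Big).\tag{BLO-PEN}$$

Their algorithm, DIVIDE-BLO, is projected gradient descent on $F$. To reach an LL tolerance $\epsilon$, their Theorem 3.1 and Lemma 3.2 allow the sample spacing $h$ and the other parameters to satisfy

$$h\asymp\lambda\asymp1/\gamma\asymp\epsilon.\tag{1.1}$$

The link in [1] between the sampled and continuous problems concerns approximate *global* solutions, whereas the algorithm can stop at any local minimizer. This raises the question studied here: **how many local minimizers does (BLO-PEN) have, and where do they go as the sample is refined?**

### 1.1 Motivating Example

Take $\mathcal X=[-1,1]$, $\mathcal Y=[-2,2]$, $f=-y^2/2$ and $g=(y-x)^2/2$. All the assumptions of [1] on $f$ and $g$ hold. Problem (BLO) minimizes $-x^2/2$, so its only local minimizers are $x=\pm1$.

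Use the samples $h\mathbb Z\cap\mathcal Y$ and any $\lambda\le1/2$. Let $e_i$ be the vertex of $\Delta$ belonging to a sample $y_i\in\mathcal X$. The function $F(\cdot,e_i)$ is a maximum of affine functions, and by symmetry its derivative vanishes at $x=y_i$. At $(y_i,e_i)$, the derivative of $F$ toward another vertex $e_j$ is

$$-y_id+\gamma d^2/2,\qquad d=y_j-y_i.$$

Hence $(y_i,e_i)$ is a local minimizer whenever $|y_i|<\gamma h/2$.

However fine the grid is, about $\gamma$ local minimizers surround the global *maximizer* of (BLO). If $\gamma h>2$, every grid point in $\mathcal X$ gives a local minimizer.

### 1.2 Related Work

The continuous penalty $P$ is well understood when the LL problem is well conditioned. Shen and Chen [2] relate its solutions to those of a relaxed bilevel problem. For strongly convex LL problems, its reduced gradient and Hessian approximate those of the bilevel objective [3, 4]. Other approximations are known to create artificial minimizers, for example the unrolling of an LL solver [5]. In semi-infinite programming, discretization is consistent for stationary points under standard conditions [6]. There only the index set of a maximum is sampled, whereas (BLO-PEN) also samples a decision variable.

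The closest counting result we know comes from mechanics. Domokos, Lángi and Szabó [7] showed that a fine equidistant discretization of a convex curve or surface splits each static equilibrium into a flock, whose mean size is a function of the curvatures. Our counts are of this kind. We treat arbitrary coverings in any dimension, a coupled continuous variable, and the joint limit in which $\gamma$ grows. Pinning by a fine lattice is also familiar from the dead band of rounded recursions [8] and from wiggly energies [9].

Our proofs use the discrete Monge–Ampère measure of a point set [10] and a matching theorem for random samples [11]. The length scale in Proposition 2.1 also appears in quadratically regularized optimal transport [12]. Entropic smoothing of the LL problem, which our remedy uses, appears in [13, 14].

### 1.3 Contributions

1. We show that $\widetilde V_\lambda$ approximates $V$ to second order near nondegenerate LL solutions (Proposition 2.1). The spurious minimizers therefore do not come from roughness of the value function.
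2. For grids and random samples, we locate and count the local minimizers of (BLO-PEN) for every limit of $\gamma h$, with exact constants (Theorem 3.1). Under (1.1), they accumulate at non-stationary points of (BLO).
3. We prove an averaged counting law that is the same for every sequence of coverings (Theorem 3.2). This bears on the question in [1] about the effect of the sampling mechanism.
4. We give a reformulation on the same samples whose local minimizers match those of (BLO), uniformly in large $\gamma$ (Theorem 4.1).

## 2 The Discretized Problem

The following assumption is in force throughout.

**Assumption 2.1.** The sets $\mathcal X,\mathcal Y$ are compact and convex with nonempty interior. The functions $f,g$ are $C^5$ near $\mathcal X\times\mathcal Y$. The samples are distinct, and every point of $\mathcal Y$ is within distance $r$ of a sample.

We write $|E|$ for the volume of a set, $\omega_m$ for the volume of the unit ball, and

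$$D_x(y',y)=g(x,y')-g(x,y)-\langle\nabla_yg(x,y),y'-y\rangle .$$

Constants $c,C>0$ do not depend on the samples or on the parameters of the method.

**Definition 2.1.** A point $x$ is *regular* if $g(x,\cdot)$ has a unique global minimizer $y^*(x)$, which lies in $\operatorname{int}\mathcal Y$ and has positive definite Hessian. A pair $(x,y)$ is *exposed* if $y\in\operatorname{int}\mathcal Y$ and $D_x(y',y)\ge c\|y'-y\|^2$ for some $c>0$ and all $y'\in\mathcal Y$.

Neither property requires convexity of $g$. Both are open, with locally uniform constants. If $x$ is regular, then $(x,y^*(x))$ is exposed.

Near a regular point, (BLO) is the minimization of $\Phi(x)=f(x,y^*(x))$. Evaluating at $(x,y^*(x))$, put

$$H=\nabla_{yy}g,\qquad B=\nabla_{xy}g\in\mathbb R^{n\times m},\qquad J=Dy^*=-H^{-1}B^\top .$$

Then $\nabla V=\nabla_xg$, $\nabla^2V=\nabla_{xx}g-BH^{-1}B^\top$ and $\nabla\Phi=\nabla_xf+J^\top\nabla_yf$.

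### 2.1 Accuracy of the Approximate Value Function

We first consider the two samplers proposed in [1].

**Assumption 2.2.** The samples are of one of two kinds:

- *Grid:* the points of a translate of $h\mathbb Z^m$ that lie in $\mathcal Y$.
- *Random:* $k$ independent uniform points of $\mathcal Y$, where $m\ge3$ and $h=(|\mathcal Y|/k)^{1/m}$.

Along the sequence of problems, $h\to0$, $\gamma\to\infty$, $\gamma\lambda=O(1)$, and $h^\alpha\le\lambda=O(h)$ for some fixed $\alpha<2$.

This includes (1.1). The condition $\gamma\lambda=O(1)$ is also imposed in [1].

**Proposition 2.1.** *Let Assumption 2.2 hold, and let $K$ be a closed ball of regular points. The following hold uniformly on $K$, with probability tending to one in the random case:*

*(a) $0\le\widetilde V_\lambda-V=o(\lambda)$;*

*(b) $\|\nabla\widetilde V_\lambda-\nabla V\|=o(h)$;*

*(c) the Lipschitz constant of $\nabla\widetilde V_\lambda-\nabla V$ tends to zero.*

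*Proof.* See Appendix A.1.

In particular, the smoothness constant of $\widetilde V_\lambda$ stays bounded on $K$. The general bound in [1, Proposition 2.1] has order $k/\lambda$.

### 2.2 Local Minimizers at Vertices

Attach to each sample the closed convex set

$$C_i(x)=\{a\in\mathbb R^m:\ \langle a,y_j-y_i\rangle\le D_x(y_j,y_i)\ \text{ for all }j\}.$$

**Lemma 2.1.** *Let $x$ be a local minimizer of $F(\cdot,e_i)$. If $(x,e_i)$ is a local minimizer of (BLO-PEN), then*

$$-\nabla_yP(x,y_i)\in\gamma\,C_i(x).\tag{2.1}$$

*Conversely, $(x,e_i)$ is a local minimizer if the inequalities in (2.1) are strict for all $j\ne i$.*

*Proof.* See Appendix A.1.

Such points trap the algorithm. Suppose that the minimizers of $F(\cdot,e_i)$ over a ball form a set $Z$ in its interior, and that (2.1) is strict on $Z$. By (A.2) below, $Z\times\{e_i\}$ is the set of minimizers of $F$ on a compact neighborhood. A step of DIVIDE-BLO with the step size of [1] is continuous, fixes this set pointwise, and does not increase $F$. All sufficiently low sublevel sets in that neighborhood are therefore invariant.

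## 3 Counting the Local Minimizers

### 3.1 Grids and Random Samples

We work near a point at which the leader can steer the follower in every direction, and does so at locally least cost.

**Assumption 3.1.** The point $x_0\in\operatorname{int}\mathcal X$ is regular and $J(x_0)$ has rank $m$. With $y_0=y^*(x_0)$, the restriction of $\Phi$ to the manifold $\{x:y^*(x)=y_0\}$ has a local minimum at $x_0$ with positive definite Hessian.

We do not assume $\nabla\Phi(x_0)=0$. When $n=m$, the assumption holds at every interior regular point with $\det J\ne0$.

For $y$ near $y_0$, the function $\Phi$ has a unique minimizer $x(y)$ near $x_0$ subject to $y^*(x)=y$. Define

$$W(y)=\Phi(x(y)),\qquad H(y)=\nabla_{yy}g(x(y),y).$$

Thus $W(y)$ is the leader's cost of inducing the reply $y$. Since $\nabla\Phi(x(y))=J^\top\nabla W(y)$, the point $x(y)$ is stationary for (BLO) exactly when $\nabla W(y)=0$.

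The sampler enters through the polytope

$$\mathcal C(H)=\{s:\ \langle s,d\rangle\le\tfrac12d^\top Hd\ \text{ for all }d\in\mathbb Z^m\}$$

and the function

$$\pi(s,H)=\begin{cases}\mathbf 1\{s\in\mathcal C(H)\}&\text{for the grid,}\\[3pt] \exp\!\big(-\omega_m(s^\top H^{-1}s)^{m/2}/\sqrt{\det H}\,\big)&\text{for random samples.}\end{cases}$$

**Theorem 3.1.** *Let Assumptions 2.2 and 3.1 hold, and let $\gamma h\to\beta\in[0,\infty]$. There are a closed ball $K$ about $x_0$ and an open ball $U$ about $y_0$ such that the following hold for*

$$\mathcal S=\{y_i\in U:\ (x,e_i)\text{ is a local minimizer of (BLO-PEN) for some }x\in K\}.$$

*(a) Eventually, every local minimizer $(x,p)$ with $x\in K$ has $p=e_i$ for some $i$. If $\beta<\infty$ and $y_i\in U$, then $x=x(y_i)+o(1)$.*

*(b) If $\beta=0$, $\nabla W(y_0)=0$ and $\nabla^2W(y_0)$ is invertible, then*

$$\gamma^{-m}\,\#\mathcal S\ \longrightarrow\ \frac{\det H(y_0)}{|\det\nabla^2W(y_0)|}.$$

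*(c) If $\beta>0$, then for every ball $\Omega\subset U$,*

$$h^m\,\#(\mathcal S\cap\Omega)\ \longrightarrow\ \int_\Omega\pi\big(\nabla W(y)/\beta,\,H(y)\big)\,dy .$$

*For the grid, (c) excludes the at most countably many finite $\beta$ for which $\{y:\nabla W(y)\in\beta\,\partial\mathcal C(H(y))\}$ has positive volume. For random samples, (a) holds with probability tending to one and the limits hold in probability.*

*Proof.* See Appendix A.2.

The idea is that $\nabla_yP$ in (2.1) is close to $\nabla W(y_i)$, while $\gamma C_i$ has size about $\gamma h$. A sample is therefore a local minimizer when the slope of $W$ is below a threshold of order $\gamma h$. The main work is to control the errors at this scale while $\gamma$ diverges.

The count in (b) depends neither on $h$ nor on the signs of the eigenvalues of $\nabla^2W$. A saddle point carries as many local minimizers as a minimum with the same determinants.

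Part (c) covers the scaling (1.1). On a grid, the selected samples fill the region $\nabla W\in\beta\,\mathcal C(H)$. For random samples, $\pi$ is positive everywhere, so *every* point satisfying Assumption 3.1 is approached by local minimizers, whatever its hypergradient.

### 3.2 Arbitrary Coverings

One might hope to remove these minimizers by placing the samples more carefully. To test this, we fix $\gamma$, allow any samples, and replace $f$ by $f+\langle b,y\rangle$. The samples may depend on $f$, $g$ and $\gamma$, but not on the perturbation $b$.

**Assumption 3.2.** The set $K\subset\mathcal X$ is compact, and $U$ is open with $\overline U\subset\operatorname{int}\mathcal Y$. For each $y\in\overline U$, the function $P(\cdot,y)$ has a unique minimizer $x_\gamma(y)$ over $K$. It lies in the interior of $K$ relative to $\mathcal X$, and $(x_\gamma(y),y)$ is exposed.

This assumption allows active upper-level constraints and several global LL solutions.

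Put $G_\gamma(y)=\nabla_yP(x_\gamma(y),y)$. For each $y_i\in U$, fix a minimizer $x_i$ of $F(\cdot,e_i)$ over $K$; it remains a minimizer for every $b$. Let $\mathcal S(b)$ be the set of $y_i\in U$ for which $(x_i,e_i)$ is a local minimizer of the perturbed (BLO-PEN). That problem has at least $\#\mathcal S(b)$ local minimizers.

**Theorem 3.2.** *Let Assumption 3.2 hold. For every sequence of samples with $r\to0$, every sequence $\lambda\to0$, and every continuous $\phi$ with compact support in $U\times\mathbb R^m$,*

$$\int_{\mathbb R^m}\sum_{y_i\in\mathcal S(b)}\phi(y_i,b)\,db\ \longrightarrow\ \gamma^m\int_U\phi\big(y,-G_\gamma(y)\big)\det\nabla_{yy}g(x_\gamma(y),y)\,dy .$$

*The same holds if $\widetilde V_\lambda$ is replaced by any continuous functions converging uniformly to $V$.*

*Proof.* See Appendix A.2.

By Lemma 2.1, the perturbations that select $y_i$ form a reflected translate of $\gamma C_i$. Adding samples creates more candidates but shrinks these sets. Their total volume is a Monge–Ampère mass of $g$, whose limit does not depend on the samples.

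**Corollary 3.1.** *Let $x_0\in\operatorname{int}\mathcal X$ be regular with $\nabla\Phi(x_0)=0$. Suppose that $A=\nabla^2\Phi(x_0)$ is invertible, and positive definite on $\ker J$. For each large $\gamma$, the function $P$ has a critical point within $O(1/\gamma)$ of $(x_0,y^*(x_0))$, and Assumption 3.2 holds for suitable arbitrarily small balls $K,U$ about it. For every sequence as in Theorem 3.2,*

$$\lim_{\eta\to0}\ \lim_{k\to\infty}\ \frac1{\omega_m\eta^m}\int_{\|b\|\le\eta}\#\mathcal S(b)\,db=\mathcal N_\gamma:=\frac{\det(\gamma\nabla_{yy}g)\,\det\nabla_{xx}P}{|\det\nabla^2P|},$$

*with derivatives taken at that critical point. As $\gamma\to\infty$,*

$$\mathcal N_\gamma\sim\frac{\det(A+\gamma J^\top HJ)}{|\det A|}\asymp\gamma^{\operatorname{rank}J}.$$

*Proof.* See Appendix A.2.

If $J$ is injective, the corollary applies to every nondegenerate stationary point, including local maximizers. If $J=0$, the count tends to one. This is consistent with the synthetic experiment in [1], where $g$ does not depend on $x$ and DIVIDE-BLO succeeds from every tested initialization.

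## 4 A Consistent Reformulation

By Theorem 3.2, even the exact value function would leave the spurious minimizers in place. We therefore change the dependence on $p$ as well.

Let $w_i>0$ be the volume of the Voronoi cell of $y_i$ in $\mathcal Y$. For $\theta>0$, put $R(p)=\theta\sum_ip_i\log(p_i/w_i)$ and use this regularizer in both terms of the penalty:

$$F^\sharp(x,p)=f(x,\bar y(p))+\gamma\Big(\sum_ip_ig(x,y_i)+R(p)-\min_{q\in\Delta}\Big\{\sum_iq_ig(x,y_i)+R(q)\Big\}\Big).$$

The inner minimum equals $-\theta\log\sum_iw_ie^{-g(x,y_i)/\theta}$, so $F^\sharp$ needs the same evaluations of $f$ and $g$ as $F$. We call a point *stationary* if all feasible directional derivatives there are nonnegative.

**Theorem 4.1.** *Let $K\subset\operatorname{int}\mathcal X$ be a compact set of regular points. For any samples, the following hold once $\delta=1/\gamma+\theta+r/\theta$ is sufficiently small.*

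*(a) For each $x\in K$, the function $F^\sharp(x,\cdot)$ has exactly one stationary point $p(x)\in\Delta$. The function $\Psi(x)=F^\sharp(x,p(x))$ satisfies*

$$\|\nabla\Psi-\nabla\Phi\|+\|\nabla^2\Psi-\nabla^2\Phi\|\le C\delta\quad\text{on }K.$$

*(b) Suppose that the critical points of $\Phi$ in $K$ are nondegenerate and interior to $K$. Then they correspond bijectively to the stationary points of $F^\sharp$ with $x\in K$. Corresponding values of $x$ differ by at most $C\delta$, and one point is a local minimizer if and only if the other is.*

*Proof.* See Appendix A.3.

No relation between $\gamma$ and $r$ is required. With the samples and penalty of (1.1), the choice $\theta=\sqrt r$ gives $\delta=O(\sqrt\epsilon)$ on a grid.

## 5 Conclusion

The local minimizers of (BLO-PEN) are governed by the product $\gamma h$. Refining the sample moves them toward stationary points of (BLO), but it neither removes them nor separates minima from saddle points. Regularizing both simplex variables restores the correspondence.

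Several cases remain open. Theorem 3.1 does not cover random samples with $m\le2$, or the range $\lambda=O(h^2)$; there we prove only the averaged law at fixed $\gamma$. Theorem 4.1 does not treat points where the global LL solution jumps.

## Appendix A. Proofs

### A.1 Proofs of Section 2

**Proof of Proposition 2.1.** Put $\rho=(\lambda h^m)^{1/(m+2)}$. By Assumption 2.2, the ratio $\rho/h$ grows at least as fast as a positive power of $1/h$. Also

$$\rho^2=\lambda(h/\rho)^m=o(\lambda)=o(h).$$

All estimates below are uniform in $x\in K$. Write $g_i=g(x,y_i)$ and $y^*=y^*(x)$.

**(a)** The minimizer in (DISC-VF) is $q_i=(\tau-g_i)_+/\lambda$, where $\tau$ is fixed by $\sum_iq_i=1$. Define

$$s_i=\frac{y_i-y^*}\rho,\qquad\sigma=\frac{\tau-V}{\rho^2},\qquad\hat g(s)=\frac{g(x,y^*+\rho s)-V}{\rho^2},\qquad\nu=(h/\rho)^m\sum_i\delta_{s_i}.$$

The normalization reads $\int(\sigma-\hat g)_+\,d\nu=1$. We have $\hat g(s)\ge c\|s\|^2$, and $\hat g\to Q:=\frac12s^\top Hs$ uniformly on bounded sets.

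Near $y^*(K)$, space is partitioned into cells of volume $h^m$, one per sample, each within distance $o(\rho)$ of its sample. For the grid, use cubes. For random samples, use [11, Theorem 1.1]. It states that on a bounded connected Lipschitz domain in dimension $m\ge3$, with probability tending to one, some map transports the uniform measure to the empirical measure while moving points by at most $C(\log k/k)^{1/m}$.

Consequently $\nu$ converges to Lebesgue measure, when tested against continuous functions restricted to ellipsoids. Monotonicity in $\sigma$ gives $\sigma\to\sigma_0$, where $\int(\sigma_0-Q)_+\,ds=1$. The active set $\mathcal A=\{i:q_i>0\}$ is thus squeezed between the sets $\{i:s_i\in(1\pm o(1))E\}$, where $E=\{Q\le\sigma_0\}$. Finally,

$$V\le\widetilde V_\lambda=\sum_iq_i\frac{g_i+\tau}2\le\tau=V+O(\rho^2).$$

**(b)** Active samples are within $C\rho$ of $y^*$. Expanding $\nabla_xg$ and $\nabla_yg$ about $y^*$ in the formula $\nabla\widetilde V_\lambda=\sum_iq_i\nabla_xg(x,y_i)$ gives

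$$\nabla\widetilde V_\lambda-\nabla V=BH^{-1}\frac1\lambda\sum_i\psi(y_i)+O(\rho^2),\qquad\psi=(\tau-g)_+\nabla_yg .\tag{A.1}$$

The function $\psi=-\frac12\nabla_y(\tau-g)_+^2$ has integral zero and is supported within $C\rho$ of $y^*$. It is bounded by $C\rho^3$ and is $C\rho^2$-Lipschitz. Off the surface $\{g=\tau\}$, its second derivatives are $O(\rho)$.

For the grid, compare $\psi(y_i)$ with the average of $\psi$ over the cube centered at $y_i$. The surface $\{g=\tau\}$ bounds a convex set, so it meets $O((\rho/h)^{m-1})$ cubes. Each of these contributes $O(\rho^2h)$. Each of the other $O((\rho/h)^m)$ relevant cubes contributes $O(\rho h^2)$. Since $\lambda=\rho^2(\rho/h)^m$, we obtain

$$\lambda^{-1}\Big\|\sum_i\psi(y_i)\Big\|=O(h^2/\rho)=o(h).$$

For random samples, first fix $(x,\tau)$ with $V(x)\le\tau\le V(x)+C\rho^2$. The vectors $\psi(y_i)$ are independent, centered, and nonzero with probability $O(\rho^m)$. Since $k\rho^m\gg\log k$, Bernstein's inequality gives

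$$\Big\|\sum_i\psi(y_i)\Big\|\le C\rho^3(\rho/h)^{m/2}\sqrt{\log k},$$

with failure probability at most any prescribed power of $1/k$. As $\psi$ is Lipschitz in $(x,\tau)$, a union bound over a $k^{-5}$-net makes this estimate uniform in $(x,\tau)$. Dividing by $\lambda$ gives $Ch(h/\rho)^{m/2-1}\sqrt{\log k}$, which is $o(h)$ for $m\ge3$. In both cases (A.1) proves (b).

**(c)** The vector $q$ is Lipschitz in $x$. Put $v_i=\nabla_xg(x,y_i)$, and let $\bar v$ be the unweighted mean of the $v_i$ over $\mathcal A$. Along a segment with direction $\xi$, almost everywhere, we have $\dot q_i=0$ for $i\notin\mathcal A$. The identity $\sum_i\dot q_i=0$ then gives $\dot q_i=-\langle v_i-\bar v,\xi\rangle/\lambda$ for $i\in\mathcal A$. Hence the derivative of $\nabla\widetilde V_\lambda$ along the segment is

$$\Big[\sum_iq_i\nabla_{xx}g(x,y_i)-\frac1\lambda\sum_{i\in\mathcal A}(v_i-\bar v)(v_i-\bar v)^\top\Big]\xi .$$

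The first term in brackets tends to $\nabla_{xx}g(x,y^*)$. Since $v_i=\nabla V+\rho Bs_i+O(\rho^2)$ and $E$ is symmetric, the subtracted term tends to $B\big(\int_Ess^\top ds\big)B^\top$. Integration by parts gives

$$\int_Ess^\top H\,ds=-\int s\,\nabla(\sigma_0-Q)_+^\top\,ds=I .$$

The bracket therefore converges uniformly to $\nabla^2V$. Integrating along segments proves (c). ∎

**Proof of Lemma 2.1.** At $(x,e_i)$, the derivative of $F$ in the direction $e_j-e_i$ is

$$\langle\nabla_yP(x,y_i),y_j-y_i\rangle+\gamma D_x(y_j,y_i).$$

This proves necessity. If these derivatives are positive for all $j\ne i$, they stay positive nearby. Integrating from $e_i$ to $p$ gives, for some $\kappa>0$ and all $(x',p)$ near $(x,e_i)$,

$$F(x',p)\ge F(x',e_i)+\kappa(1-p_i).\tag{A.2}$$

This proves sufficiency. ∎

### A.2 Proofs of Section 3

**Proof of Theorem 3.1.** We apply Proposition 2.1 on a ball slightly larger than $K$. In the random case, Steps 2–4 take place on the event where its conclusions hold.

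**Step 1: a system that remains nonsingular as $\gamma\to\infty$.** Let $\bar B(x,y)$ and $\bar H(x,y)$ be the averages of $\nabla_{xy}g(x,\cdot)$ and $\nabla_{yy}g(x,\cdot)$ over the segment from $y^*(x)$ to $y$. Consider the following equations for $(x,\mu)$, with parameters $(y,t,\zeta)$:

$$\nabla_xf(x,y)+\bar B(x,y)\mu=\zeta,\qquad y-y^*(x)=t\mu .\tag{A.3}$$

At $t=0$ and $\zeta=0$, they are the Lagrange conditions for minimizing $\Phi$ subject to $y^*(x)=y$, because $B=-J^\top H$. They thus have a solution $(x_0,\mu_0)$ at $(y_0,0,0)$.

We check that the Jacobian there is invertible. Let $T$ be the $x$-derivative of the left side of the first equation. A kernel vector $(\xi,\mu')$ satisfies $T\xi+B\mu'=0$ and $J\xi=0$, so $\xi^\top T\xi=0$. Take a curve $z(\cdot)$ in $\{y^*=y_0\}$ starting at $x_0$ with velocity $\xi$. Along it $\bar B^\top\dot z=0$, so the derivative of $\Phi\circ z$ is $\langle\nabla_xf+\bar B\mu_0,\dot z\rangle$. Its second derivative at the starting point is therefore $\xi^\top T\xi$. Assumption 3.1 forces $\xi=0$, and injectivity of $B$ gives $\mu'=0$.

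The implicit function theorem now gives a locally unique smooth solution of (A.3). Define $G(y,t,\zeta)=\nabla_yf+\bar H\mu$ along it.

Choose $K$ small, and then $U$ small. Since $\bar B$ is injective, the first equation forces $\mu$ to be near $\mu_0$ whenever $x\in K$, $y\in\overline U$ and $\zeta$ is small. Local uniqueness thus applies to every solution with $x\in K$.

We may also assume that $x_0$ is the only minimizer of $\Phi$ on $K\cap\{y^*=y_0\}$. For $y\in\overline U$, the minimizers on $K\cap\{y^*=y\}$ are then interior to $K$. They solve (A.3) with $t=0$ and $\zeta=0$, so there is exactly one, namely $x(y)$. At this point $\nabla\Phi=J^\top G(y,0,0)$ and $J\,Dx(y)=I$. It follows that $G(y,0,0)=\nabla W(y)$, and hence

$$G_\gamma:=G(\cdot,1/\gamma,0)\longrightarrow\nabla W\quad\text{in }C^1(\overline U).$$

**Step 2: eliminating $x$.** Let $y_i\in U$, and let $x_i$ minimize $F(\cdot,e_i)$ over $K$. Proposition 2.1(a) and $\gamma\lambda=O(1)$ give $F(\cdot,e_i)=P(\cdot,y_i)+o(1)$. Comparison with $x(y_i)$ yields $P(x_i,y_i)\le W(y_i)+o(1)$.

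Since $\gamma\to\infty$, any limit $(x,y)$ of such pairs satisfies $y^*(x)=y$ and $\Phi(x)\le W(y)$. Thus $x_i=x(y_i)+o(1)$ uniformly. In particular, $x_i$ is an interior local minimizer of $F(\cdot,e_i)$.

Any critical point $x\in K$ of $F(\cdot,e_i)$ solves (A.3) with

$$y=y_i,\qquad t=1/\gamma,\qquad\mu=\gamma(y_i-y^*(x)),\qquad\zeta=\gamma(\nabla\widetilde V_\lambda-\nabla V)(x)=o(\gamma h).$$

Moreover, $\nabla_yP(x,y_i)=\nabla_yf+\bar H\mu$. Put $s(y)=-G_\gamma(y)/(\gamma h)$. If $\beta<\infty$, then $\zeta\to0$, and Step 1 gives $x=x(y_i)+o(1)$ and

$$a:=-\frac{\nabla_yP(x,y_i)}{\gamma h}=s(y_i)+o(1).\tag{A.4}$$

If $\beta=\infty$, the first equation of (A.3) gives $\|\mu\|\le C(1+\|\zeta\|)=o(\gamma h)$. Then (A.4) still holds, with both sides $o(1)$.

**Step 3: local minimizers are vertices.** Suppose that $(x,p)$ is a local minimizer with $x\in K$ and $p_i,p_j>0$, where $i\ne j$. Stationarity in $p$ gives $g(x,y_l)\le\min_{l'}g(x,y_{l'})+C/\gamma$ on the support of $p$. The support is therefore within $o(1)$ of $y^*(x)$.

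Put $d=y_j-y_i$, and choose $\xi$ with $J\xi=d$ and $\|\xi\|\le C\|d\|$. Move along the line with direction $(\xi,e_j-e_i)$, which is feasible in both directions. With $V$ in place of $\widetilde V_\lambda$, the second derivative of $F/\gamma$ along this line is

$$2\xi^\top Bd+\xi^\top BH^{-1}B^\top\xi+o(\|d\|^2)=-d^\top Hd+o(\|d\|^2).$$

By Proposition 2.1(c), restoring $\widetilde V_\lambda$ adds a function whose derivative is $o(\|d\|^2)$-Lipschitz. So $F$ is strictly concave along the line near $(x,p)$, a contradiction. Together with Step 2, this proves (a).

**Step 4: the selection rule.** With $d_j=(y_j-y_i)/h$, condition (2.1) reads

$$\langle a,d_j\rangle\le h^{-2}D_x(y_j,y_i).$$

The right side lies between $c_1\|d_j\|^2$ and $c_2\|d_j\|^2$. For bounded $d_j$ and $x=x(y_i)+o(1)$, it equals $(\frac12+o(1))d_j^\top H(y_i)d_j$.

Fix a large $L$ and a small $\eta>0$, and define

$$E^\pm(y)=\{d:\ \tfrac12d^\top H(y)d<\langle s(y),d\rangle\pm\eta\|d\|\}.$$

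When $\|s(y_i)\|\le L$, the inequalities with large $d_j$ hold strictly. By (A.4) and Lemma 2.1, we eventually have for all such $i$:

- If no $d_j$ lies in $E^+(y_i)$, then $y_i\in\mathcal S$.
- If some $d_j$ lies in $E^-(y_i)$, then $y_i\notin\mathcal S$.

For $\beta=\infty$ the second statement is vacuous, because $E^-$ is eventually empty.

Now suppose that $\|s(y_i)\|>L$ and $y_i\in\mathcal S$. Then no $d_j$ satisfies $c_2\|d_j\|^2<\langle a,d_j\rangle$. In particular, the ball with center $s(y_i)/(2c_2)$ and radius $\|s(y_i)\|/(4c_2)$ contains no $d_j$. In the original coordinates this ball is within $O(1/\gamma)$ of $y_i$, so it lies in $\mathcal Y$. For the grid it cannot be empty if $L$ is large. For random samples, given $y_i$, it is empty with probability at most $\exp(-c\|s(y_i)\|^m)$.

**Step 5: counting on the grid.** By Step 4, a sample $y_i\in U$ belongs to $\mathcal S$ if $s(y_i)\in(1-C\eta)\mathcal C(H(y_i))$, and only if $s(y_i)\in(1+C\eta)\mathcal C(H(y_i))$. For $\beta>0$ we have $s\to-\nabla W/\beta$ uniformly. Since $\mathcal C(H)$ is symmetric, Riemann sums and $\eta\to0$ give (c).

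For (b), put $M=\nabla^2W(y_0)$. If $U$ is small, then $G_\gamma$ is eventually a diffeomorphism on $U$ with uniformly bounded inverse derivative, and it has a zero $\hat y\to y_0$. Hence $\mathcal S$ is squeezed between the sets of grid points in

$$\hat y+(1\pm C\eta)\,\gamma h\,M^{-1}\mathcal C(H(y_0)).$$

The set $H^{-1}\mathcal C(H)$ is the Voronoi cell of $\mathbb Z^m$ for the norm defined by $H$, so $|\mathcal C(H)|=\det H$. Counting lattice points as $\gamma\to\infty$, and then letting $\eta\to0$, proves (b).

**Step 6: counting random samples.** In case (b), take $\Omega=U$. Put $\Lambda=\min(\gamma,1/h)^m$, which tends to infinity. The window $\Omega_L=\Omega\cap\{\|s\|\le L\}$ contains $O(\Lambda)$ samples in expectation. Let $N^\pm$ count the $y_i\in\Omega_L$ for which $E^\pm(y_i)$ contains no $d_j$. Given $y_i$, this event has probability $(1-|E^\pm(y_i)|/k)^{k-1}$. Therefore

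$$\mathbb EN^\pm=(1+o(1))\,h^{-m}\int_{\Omega_L}e^{-|E^\pm(y)|}\,dy .\tag{A.5}$$

Consider two samples more than $Ch$ apart, with $C$ depending on $L$. Their test regions are disjoint, so their joint probability is at most $1+o(1)$ times the product of the individual probabilities. Closer pairs contribute $O(\Lambda)$ to the second moment. Thus $\operatorname{Var}N^\pm=o(\Lambda^2)$.

By Step 4, $N^+\le\#(\mathcal S\cap\Omega)\le N^-+N'$, where $N'$ counts the samples in $\Omega\setminus\Omega_L$ whose test ball is empty. In case (c), $N'=0$ for large $L$. In case (b), the substitution $s=s(y)$ gives

$$\mathbb EN'\le C\gamma^m\int_{\|s\|>L}e^{-c\|s\|^m}ds .$$

As $\eta\to0$, the volumes $|E^\pm|$ tend uniformly to the volume of the ellipsoid $\{d:\frac12d^\top Hd<\langle s,d\rangle\}$, which is $-\log\pi(s,H)$. Chebyshev's inequality and (A.5) now prove (c).

For (b), substitute $s=s(y)$ in (A.5). The Jacobian is $(1+o(1))(\gamma h)^m/|\det M|$. Let $\eta\to0$ and then $L\to\infty$. The result follows from

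$$\int\pi(s,H)\,ds=\sqrt{\det H}\int e^{-\omega_m\|z\|^m/\sqrt{\det H}}\,dz=\det H .\qquad∎$$

**Proof of Theorem 3.2.** We have $0\le\widetilde V_\lambda-V\le Cr+\lambda/2$, and the proof uses only this uniform convergence. By compactness and uniqueness, $x_\gamma$ is continuous and $x_i=x_\gamma(y_i)+o(1)$ uniformly. So $x_i$ is eventually a local minimizer of $F(\cdot,e_i)$ on $\mathcal X$. By Lemma 2.1, up to a null set,

$$\{b:y_i\in\mathcal S(b)\}=-\nabla_yP(x_i,y_i)-\gamma C_i(x_i).\tag{A.6}$$

These sets are small. Given $0\ne a\in C_i(x)$, choose a sample $y_j$ within $r$ of $y_i+2ra/\|a\|$. Then

$$r\|a\|\le\langle a,y_j-y_i\rangle\le D_x(y_j,y_i)\le Cr^2,$$

so $\|a\|\le Cr$. Every $b$ that selects $y_i$ therefore equals $-G_\gamma(y_i)+o(1)$. It remains to show that, for continuous $\psi\ge0$ with compact support in $U$,

$$\sum_i\psi(y_i)\,|C_i(x_i)|\longrightarrow\int_U\psi(y)\det\nabla_{yy}g(x_\gamma(y),y)\,dy .\tag{A.7}$$

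Fix $z\in U$ and $\eta>0$. Put $x'=x_\gamma(z)$ and $u=g(x',\cdot)$. On a small ball $O$ about $z$, all pairs $(x',y)$ are exposed with a common constant, and $\nabla u$ is a diffeomorphism. Taylor's formula gives

$$|D_x(y',y)-D_{x'}(y',y)|\le C\|x-x'\|\,\|y'-y\|^2 .$$

After shrinking $O$, the ratio $D_{x_i}(y_j,y_i)/D_{x'}(y_j,y_i)$ eventually lies in $[1-\eta,1+\eta]$ for all $y_i\in O$ and all $j\ne i$. Hence

$$(1-\eta)\,C_i(x')\subset C_i(x_i)\subset(1+\eta)\,C_i(x').\tag{A.8}$$

This comparison needs no separation between the samples.

The set $\nabla u(y_i)+C_i(x')$ consists of the vectors $v$ for which $y_i$ minimizes $u-\langle v,\cdot\rangle$ over the samples. These sets tile $\mathbb R^m$ up to a null set. Let $Y_k(v)$ denote the minimizing sample. For $\psi$ with compact support in $O$,

$$\sum_i\psi(y_i)\,|C_i(x')|=\int\psi(Y_k(v))\,dv .$$

The integrand vanishes unless $v$ is within $Cr$ of $\nabla u(\operatorname{supp}\psi)$, so it is eventually supported in $\nabla u(O)$. If $v=\nabla u(y)$ with $y\in O$, then $y$ is the unique minimizer of $u-\langle v,\cdot\rangle$ on $\mathcal Y$, and so $Y_k(v)\to y$. By dominated convergence and a change of variables, the integral tends to $\int\psi\det\nabla^2u$.

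For small $O$, this last integral is within a factor $1\pm\eta$ of the right side of (A.7). Now apply (A.8), sum over a partition of unity, and let $\eta\to0$. This proves (A.7). ∎

**Proof of Corollary 3.1.** For $x$ near $x_0$ and small $t$, the function $g+tf$ has a unique minimizer $y(x,t)$, which is smooth. Differentiating its minimum value in $t$ gives

$$\Phi_\gamma(x):=\min_yP(x,y)=\int_0^1f\big(x,y(x,t/\gamma)\big)\,dt .$$

Thus $\Phi_\gamma=\Phi+O(1/\gamma)$ in $C^2$, and $\Phi_\gamma$ has a critical point $\hat x=x_0+O(1/\gamma)$ with Hessian $\hat A=A+O(1/\gamma)$. With $\hat y=y(\hat x,1/\gamma)$, the pair $(\hat x,\hat y)$ is critical for $P$. At this pair,

$$\nabla_{yy}P=\gamma H+O(1),\qquad\nabla_{xx}P=\hat A+\hat J^\top(\nabla_{yy}P)\hat J,\qquad\det\nabla^2P=\det\nabla_{yy}P\,\det\hat A,$$

where $\hat J=\partial_xy(\hat x,1/\gamma)=J+O(1/\gamma)$.

Put $Q_\gamma=A+\gamma J^\top HJ$. Since $A$ is positive definite on $\ker J$, for large $\gamma$ we have

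$$\xi^\top Q_\gamma\xi\ge c\big(\|\xi\|^2+\gamma\|J\xi\|^2\big).$$

The reverse inequality holds with another constant, so $\det Q_\gamma\asymp\gamma^{\operatorname{rank}J}$. Furthermore,

$$|\xi^\top(\nabla_{xx}P-Q_\gamma)\xi|\le C\big(\|\xi\|\|J\xi\|+\|\xi\|^2/\gamma\big)\le C\gamma^{-1/2}\,\xi^\top Q_\gamma\xi .$$

Hence $\nabla_{xx}P\succ0$ and $\det\nabla_{xx}P\sim\det Q_\gamma$. This gives the asymptotics of $\mathcal N_\gamma$. Since exposed pairs form an open set, it also gives Assumption 3.2 for small $K$ and then small $U$.

The matrix $DG_\gamma(\hat y)$ is a Schur complement with determinant $\det\nabla^2P/\det\nabla_{xx}P\ne0$. We may therefore assume that $G_\gamma$ is a diffeomorphism near $\overline U$. For small $b$, all points of $\mathcal S(b)$ eventually lie in a fixed compact subset of $U$, because $G_\gamma(y_i)=-b+o(1)$.

Apply Theorem 3.2 with $\phi(y,b)=\chi(y)\psi(b)$, where $\chi=1$ on that subset, and substitute $b=-G_\gamma(y)$. Near zero, the measures $\#\mathcal S(b)\,db$ converge weakly to a measure with continuous density $\gamma^m\det\nabla_{yy}g/|\det DG_\gamma|$. The value of this density at $b=0$ is $\mathcal N_\gamma$. ∎

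### A.3 Proofs of Section 4

**Proof of Theorem 4.1.**

**Step 1: three derivatives of the value function converge.** Put $z=(x,v)$ and $\ell(z,y)=g(x,y)-\langle v,y\rangle$. For $z$ in a compact neighborhood of $K\times\{0\}$, the function $\ell(z,\cdot)$ has a unique interior minimizer $y(z)$, with uniform quadratic growth. Define

$$u(z)=\min_y\ell(z,y),\qquad u_\theta(z)=-\theta\log\sum_iw_ie^{-\ell(z,y_i)/\theta}.$$

Let $\varphi=e^{-(\ell-u)/\theta}$, $Z=\int_{\mathcal Y}\varphi\,dy$ and $Z_k=\sum_iw_i\varphi(z,y_i)$. Then $u_\theta-u=-\theta\log Z_k$.

The first derivatives of $\ell-u$ in $(z,y)$ are $O(\|y-y(z)\|)$, and its higher derivatives are bounded. So the derivatives of $\varphi$ of order $j\le4$ are at most

$$C\theta^{-j/2}e^{-c\|y-y(z)\|^2/\theta}.$$

Each Voronoi cell lies within distance $r\le\theta$ of its sample. Comparing sum and integral cell by cell gives

$$\|\partial_z^j(Z_k-Z)\|\le Cr\,\theta^{(m-j-1)/2},\qquad0\le j\le3 .$$

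Next, $Z\ge c\theta^{m/2}$, and $\|\partial_z^jZ\|\le C\theta^{m/2}$ for $j\le3$. To see the upper bound, insert a fixed smooth cutoff in $d=y-y(z)$. The part away from $d=0$ is exponentially small, together with its derivatives. In the remaining part, use $d$ as the integration variable. By Taylor's formula in $d$, the $z$-derivatives of $\ell(z,y(z)+d)-u(z)$ up to order three are $O(\|d\|^2)$, which gives the bound.

It follows that $Z_k\ge c\theta^{m/2}$ and $\|\partial_z^jZ_k\|/Z_k\le C(1+r\theta^{-(j+1)/2})$. The bound for $j=1$ is $O(1)$. Differentiating the logarithm therefore yields

$$\|\partial_z^j(u_\theta-u)\|\le C(\theta+r/\theta),\qquad1\le j\le3 .\tag{A.9}$$

**Step 2: eliminating $p$.** The point $p$ is stationary for $F^\sharp(x,\cdot)$ exactly when it minimizes the convex function $q\mapsto\sum_iq_i\ell(z,y_i)+R(q)$, with $v=-\nabla_yf(x,\bar y(p))/\gamma$. The minimizer has weights proportional to $w_ie^{-\ell(z,y_i)/\theta}$, and its barycenter is $-\nabla_vu_\theta(z)$. Stationary points thus correspond to solutions of

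$$\bar y=-\nabla_vu_\theta\big(x,-\nabla_yf(x,\bar y)/\gamma\big).$$

The right side maps $\mathcal Y$ into itself and, by (A.9), is $C/\gamma$-Lipschitz. Hence there is exactly one stationary point $p(x)$. It must be the global minimizer of $F^\sharp(x,\cdot)$, and it is smooth in $x$.

Since $-\nabla_vu(x,0)=y^*(x)$, this equation and its $x$-derivative give

$$\|\bar y-y^*\|_{C^1}+\|v\|_{C^1}\le C\delta .$$

By the envelope theorem,

$$\begin{aligned}\nabla\Psi(x)&=\nabla_xf(x,\bar y)+\gamma\big(\nabla_xu_\theta(x,v)-\nabla_xu_\theta(x,0)\big)\\&=\nabla_xf(x,\bar y)-\Big(\int_0^1\nabla_{xv}u_\theta(x,tv)\,dt\Big)\nabla_yf(x,\bar y).\end{aligned}$$

The factor $\gamma$ has cancelled. Since $\nabla_{xv}u(x,0)=-J^\top$, estimate (A.9) shows that the last expression is within $C\delta$ of $\nabla\Phi$ in $C^1$. This proves (a).

**Step 3: the correspondence.** The stationary points of $F^\sharp$ are the pairs $(x,p(x))$ with $\nabla\Psi(x)=0$. We have $F^\sharp(x,p)\ge\Psi(x)$, with equality along the continuous map $p(x)$. Such a pair is therefore a local minimizer exactly when $x$ is a local minimizer of $\Psi$.

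By (a) and the inverse function theorem, each critical point of $\Phi$ has a fixed neighborhood containing exactly one critical point of $\Psi$. It lies at distance $O(\delta)$, and its Hessian has the same inertia. Outside these neighborhoods $\|\nabla\Phi\|$ is bounded below on $K$, so $\Psi$ has no other critical points there. This proves (b). ∎
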